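# A 3/2-approximation for the connected vertex cover problem in graph classes where vertex cover is polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that turns any vertex cover $S$ of a connected graph into a connected vertex cover with at most $|S|+(opt-1)/2$ vertices, where $opt$ is the minimum size of a connected vertex cover. The connected vertex cover problem is therefore 3/2-approximable in every class of graphs where a minimum vertex cover can be found in polynomial time, such as bipartite or perfect graphs. This improves the ratio 5/3 of Escoffier, Gourvès and Monnot. Started from a minimum vertex cover, of size $\tau$, the algorithm achieves at least half of the optimal saving below the trivial bound $2\tau-1$. We show that no larger constant fraction is achievable unless P = NP, even in bipartite graphs. We also exhibit a class where vertex cover is polynomial and where a ratio below 4/3 would give a ratio below 2 for vertex cover in general graphs.

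*Keywords:* Connected vertex cover; Approximation algorithm; Matroid parity; Bipartite graphs; Inapproximability

## 1. Introduction

A *vertex cover* of a graph $G=(V,E)$ is a set of vertices that contains an endpoint of every edge. It is *connected* if it induces a connected subgraph. We write MinVC for the problem of finding a smallest vertex cover, and MinCVC for the problem of finding a smallest connected vertex cover of a connected graph. Their optimal values are denoted by $\tau(G)$ and $opt(G)$.

This paper asks how well the connectivity requirement can be handled once a minimum vertex cover is known. Any vertex cover $S$ can be made connected by adding at most $|S|-1$ vertices, so
$$\tau(G)\leqslant opt(G)\leqslant 2\tau(G)-1 .$$
This gives the ratio 2. We call $2\tau(G)-1-|C|$ the *saving* of a connected vertex cover $C$. Comparing a solution with such a trivial bound is in the spirit of differential approximation [7].

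### 1.1. Previous related works

Garey and Johnson [10] introduced MinCVC and proved it NP-hard. The ratio 2 is achievable in all graphs [19,1]. Cardinal and Levy [5] obtain better ratios in dense graphs, and Kratsch and Kunz [14] obtain an additive error bounded by the vertex deletion distance to split graphs. The quotient $opt(G)/\tau(G)$, known as the price of connectivity, is studied in [5,4].

The closest work is that of Escoffier, Gourvès and Monnot [9]. Their Theorem 10 gives the ratio 5/3 in every class of graphs where MinVC is polynomial. Their algorithm starts from a minimum vertex cover, greedily adds vertices adjacent to at least three of its components, and then joins the remaining components. They ask whether 5/3 can be lowered, and what can be obtained in classes where MinVC is only approximable. To our knowledge, 5/3 has remained the best ratio, even for bipartite graphs. On the negative side, [9] excludes the ratio 1.001031 in bipartite graphs unless P = NP.

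Our main tool is Lovász's theorem on matroid parity [15]. Matroid parity has been applied to MinCVC in graphs of maximum degree 3 [21], to labeled spanning trees [2,11] and to Steiner trees [18], and the idea of joining components three at a time in this way comes from those works. Călinescu, Fernandes, Finkler and Karloff [3] used Lovász's min–max formula to analyze an approximation algorithm for the maximum planar subgraph problem. Our preprocessing is a variant of crown reduction [6]. The new ingredient is Lemma 5, which shows that this preprocessing compensates for the rounding losses in Lovász's formula.

### 1.2. Our contribution

Our results are organized as follows.

- Section 2 defines *reduced* vertex covers and shows that the components of such a cover can be joined cheaply.
- Section 3 gives a deterministic polynomial-time algorithm that, from any vertex cover $S$, computes a connected vertex cover of size at most $|S|+(opt(G)-1)/2$. This yields the ratio 3/2 under exactly the hypothesis of [9, Theorem 10]. It also yields the ratio $\rho+1/2$ in classes where MinVC is $\rho$-approximable.
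- Section 4.1 concerns the saving. From a minimum vertex cover, our algorithm achieves at least half of the optimal saving. We prove that this fraction is best possible in bipartite graphs unless P = NP.
- Section 4.2 constructs a class where MinVC is polynomial and where a ratio below 4/3 for MinCVC would give a ratio below 2 for MinVC in all graphs. The latter is NP-hard by the recent preprint [17].
- Section 5 lists open questions. In particular, we do not close the gap between 4/3 and 3/2.

**Notations.** Graphs are finite and simple. An instance $G=(V,E)$ of MinCVC is connected and has $n\geqslant 2$ vertices. For $X\subseteq V$, we write $G[X]$ for the induced subgraph and $N(X)$ for the set of vertices outside $X$ with a neighbor in $X$. The *components of $X$* are the vertex sets of the connected components of $G[X]$.

## 2. Structural properties

We first show how to modify a vertex cover without enlarging it. We then put Lovász's formula in a convenient form and apply it to the components of the modified cover.

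### 2.1. Vertex covers and exchanges

One cannot beat 5/3 by only adding vertices to an arbitrary minimum vertex cover. To see this, take $t$ disjoint 6-cycles and color each of them alternately black and white. Add a vertex $r$ adjacent to all black vertices, and attach a pendant vertex to $r$. The black vertices together with $r$ form a connected vertex cover of size $3t+1=\tau(G)$. The white vertices together with $r$ also form a minimum vertex cover. To make it connected, two black vertices of each cycle must be added, which gives $5t+1$ vertices.

This motivates the following definition. For a vertex cover $T$, let $Z(T)$ be the set of vertices of $T$ with no neighbor in $T$. A nonempty set $X\subseteq Z(T)$ is *exchangeable* if

- $|N(X)|\leqslant |X|$, and
- every vertex of $N(X)$ has a neighbor in $T\setminus X$.

The cover $T$ is *reduced* if it has no exchangeable set.

**Lemma 1.** *Given a vertex cover $S$ of $G$, one can compute in polynomial time a reduced vertex cover $T$ with $|T|\leqslant|S|$.*

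**Proof.** Start with $T=S$. Every set $X\subseteq Z(T)$ is independent and satisfies $N(X)\cap T=\emptyset$. Hence
$$T_X=(T\setminus X)\cup N(X)$$
is a vertex cover of size $|T|-|X|+|N(X)|$.

In each round, compute a maximum matching $M$ in the bipartite graph formed by the edges between $Z(T)$ and $V\setminus T$. If $M$ does not saturate $Z(T)$, the usual alternating search finds a set $X\subseteq Z(T)$ with $|N(X)|<|X|$. We replace $T$ by the smaller cover $T_X$ and start a new round.

Suppose that $M$ saturates $Z(T)$. For each $v\in Z(T)$, build a set $X_v$ as follows. Start from $\{v\}$, and as long as some vertex of $N(X_v)$ has a mate outside $X_v$, add this mate to $X_v$. We claim that if $X$ is exchangeable and $v\in X$, then $X_v$ is exchangeable.

Indeed, $M$ matches $X$ into $N(X)$ and $|N(X)|\leqslant|X|$, so every vertex of $N(X)$ has a mate in $X$. By induction on the construction, $X_v\subseteq X$. Thus every vertex of $N(X_v)\subseteq N(X)$ has a mate, and this mate lies in $X_v$ when the construction ends. This gives $|N(X_v)|\leqslant|X_v|$. Moreover, each vertex of $N(X_v)$ has a neighbor in $T\setminus X\subseteq T\setminus X_v$. The claim follows.

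If no set $X_v$ is exchangeable, then $T$ is reduced and we stop. Otherwise we choose an exchangeable set $X=X_v$ and replace $T$ by $T_X$, which is no larger. Every new vertex has a neighbor in $T_X$, and the vertices of $T\setminus Z(T)$ keep their neighbors in the cover. Therefore $Z(T_X)\subseteq Z(T)\setminus X$.

Each replacement decreases the pair $(|T|,|Z(T)|)$ lexicographically, so there are $O(n^2)$ rounds. □

### 2.2. Forests of triples

Let $K$ be a finite set and let $\mathcal H$ be a family of *triples*, that is, of three-element subsets of $K$. A subfamily $F\subseteq\mathcal H$ is a *forest* if the bipartite incidence graph between $K$ and $F$ has no cycle. In that case the incidence graph, and hence the hypergraph $(K,F)$, has exactly $|K|-2|F|$ connected components. Let $\nu(\mathcal H)$ be the maximum size of a forest in $\mathcal H$.

Finding a maximum forest is a graphic matroid parity problem, in which a triple $\{a,b,c\}$ is represented by the pair of edges $\{a,b\}$, $\{a,c\}$. We use the following classical result (see also [16, Chapter 11] and [20]).

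**Theorem 2 (Lovász [15]).** *A maximum forest in $\mathcal H$ can be found in polynomial time, and*
$$\nu(\mathcal H)=\min\left\{|K|-|\mathcal P|+\sum_{i=1}^{t}\left\lfloor\frac{p_i-1}{2}\right\rfloor\right\}.$$
*The minimum is taken over all partitions $\mathcal P$ of $K$ and all partitions $\mathcal H_1,\dots,\mathcal H_t$ of $\mathcal H$, where $p_i$ is the number of parts of $\mathcal P$ met by at least one triple of $\mathcal H_i$.*

Our triples will be the three-element subsets of some given sets, and the next lemma adapts the formula to this situation. For a partition $\mathcal P$ of $K$ and a set $e\subseteq K$, let $\mathcal P(e)$ be the set of parts met by $e$. We say that $e$ is *crossing* if $|\mathcal P(e)|\geqslant2$.

**Lemma 3.** *Let $\mathcal E$ be a family of subsets of $K$, and let $\mathcal H$ consist of all triples contained in a member of $\mathcal E$. There exist a partition $\mathcal P$ of $K$ and a family $\mathcal U$ of subsets of $\mathcal P$ such that:*

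(i) *for each crossing $e\in\mathcal E$, exactly one member of $\mathcal U$ contains $\mathcal P(e)$;*

(ii) *each member of $\mathcal U$ contains $\mathcal P(e)$ for some crossing $e\in\mathcal E$;*

(iii) $\displaystyle \nu(\mathcal H)\geqslant |K|-|\mathcal P|+\sum_{U\in\mathcal U}\left\lfloor\frac{|U|-1}{2}\right\rfloor$.

**Proof.** Take $\mathcal P$ and $\mathcal H_1,\dots,\mathcal H_t$ attaining the minimum in Theorem 2. Start with the list $\mathcal U$ containing, for each $i$, the set of parts met by $\mathcal H_i$. Append $\mathcal P(e)$ for each $e\in\mathcal E$ with $|\mathcal P(e)|=2$. The appended sets contribute zero to the sum, so (iii) holds.

As long as two members $U,U'$ of the list share at least two parts, replace them by their union. With $x=|U|-1$ and $y=|U'|-1$, we have
$$\left\lfloor\frac{|U\cup U'|-1}{2}\right\rfloor\leqslant\left\lfloor\frac{x+y-1}{2}\right\rfloor\leqslant\left\lfloor\frac x2\right\rfloor+\left\lfloor\frac y2\right\rfloor ,$$
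so (iii) is preserved. At the end, any two members share at most one part.

Let $e\in\mathcal E$ be crossing. At most one member contains $\mathcal P(e)$, and there is such a member if $|\mathcal P(e)|=2$. If $|\mathcal P(e)|\geqslant3$, fix two distinct parts $Q_1,Q_2\in\mathcal P(e)$. For any other $Q\in\mathcal P(e)$, some triple contained in $e$ meets $Q_1$, $Q_2$ and $Q$, so some member of $\mathcal U$ contains these three parts. Only one member contains both $Q_1$ and $Q_2$, and it therefore contains all of $\mathcal P(e)$. This proves (i).

Finally, delete the members that violate (ii). This does not affect (i), and it preserves (iii) because the terms of the sum are nonnegative. □

### 2.3. Connected vertex covers and forests

Let $T$ be a vertex cover of $G$, let $K$ be the set of its components, and let $k=|K|$. For $u\in V\setminus T$, let $K(u)\subseteq K$ be the set of components that contain a neighbor of $u$. We denote by $\mathcal H_T$ the family of all triples contained in at least one set $K(u)$.

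**Lemma 4.** *Given a forest $F\subseteq\mathcal H_T$, one can compute in polynomial time a connected vertex cover of size at most $|T|+k-1-|F|$.*

**Proof.** For each triple of $F$, add to $T$ a vertex $u$ such that $K(u)$ contains this triple. The same vertex may serve several triples. We obtain a vertex cover $W$ with at most $|T|+|F|$ vertices and at most $k-2|F|$ components.

If $W$ is not connected, consider a shortest path of $G$ joining two distinct components of $W$. Its inner vertices lie in the independent set $V\setminus W$, so it has exactly one inner vertex. Adding this vertex to $W$ decreases the number of components. After at most $k-2|F|-1$ such additions, the cover is connected. □

With $F=\emptyset$, this gives the bound $opt(G)\leqslant2\tau(G)-1$. We now show that if $T$ is reduced, a small connected vertex cover forces a large forest in $\mathcal H_T$. This connected vertex cover need not contain $T$.

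**Lemma 5.** *Let $T$ be a reduced vertex cover with $k$ components, and let $C$ be a connected vertex cover with $|C|\geqslant2$. Put $A=Z(T)\setminus C$ and $B=C\setminus T$. Then*
$$2\nu(\mathcal H_T)\geqslant k-1+|A|-|B| .$$

**Proof.** The graph $G[C]$ is connected and has an edge, while $V\setminus T$ is independent. Hence $C\cap T\neq\emptyset$, and
$$\text{every vertex of } B \text{ has a neighbor in } C\cap T. \tag{1}$$

Apply Lemma 3 to $\mathcal E=\{K(u): u\in B\}$. Let $\mathcal P$ and $\mathcal U$ be the resulting partition and family, and put $q=|\mathcal P|$. All triples arising from $\mathcal E$ belong to $\mathcal H_T$, and $2\lfloor(|U|-1)/2\rfloor\geqslant|U|-2$. Thus
$$2\nu(\mathcal H_T)\geqslant 2(k-q)+\sum_{U\in\mathcal U}\bigl(|U|-2\bigr). \tag{2}$$

From now on, we identify each part of $\mathcal P$ with the union of its components, which is a subset of $T$. For $u\in B$, let $\mathcal P(u)$ be the set of parts that contain a neighbor of $u$. For $U\in\mathcal U$, let
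$$B_U=\{u\in B:\ |\mathcal P(u)|\geqslant2,\ \mathcal P(u)\subseteq U\}.$$
By (i) and (ii) of Lemma 3, the sets $B_U$ are nonempty and pairwise disjoint, and every $u\in B$ with $|\mathcal P(u)|\geqslant2$ belongs to one of them.

Call a part *missed* if it is disjoint from $C$. Let $\mathcal A$ be the set of missed parts, and put $a=|\mathcal A|$. A component of $T$ that contains an edge must meet $C$. So the components disjoint from $C$ are exactly the singletons $\{v\}$ with $v\in A$, and every missed part is a subset of $A$. Each of the other $q-a$ parts contains a component that meets $C$. Therefore
$$k-|A|\geqslant q-a . \tag{3}$$

We first count the parts that are not missed. Consider the hypergraph with vertex set $\mathcal P\setminus\mathcal A$ and hyperedges $U\setminus\mathcal A$, for $U\in\mathcal U$. These hyperedges are nonempty, by (1) and because $B_U\neq\emptyset$.

This hypergraph is connected. Indeed, take two parts that are not missed and a path of $G[C]$ from one to the other. Two successive vertices of $T$ on this path are either adjacent or separated by a single vertex $u\in B$. In the first case they lie in the same part. In the second case, if their parts differ, then $u\in B_U$ for some $U$, and both parts belong to $U\setminus\mathcal A$.

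Adding a hyperedge of size $s\geqslant1$ to a hypergraph decreases its number of components by at most $s-1$. Hence
$$\sum_{U\in\mathcal U}\bigl(|U\setminus\mathcal A|-1\bigr)\geqslant q-a-1 . \tag{4}$$

We next count the missed parts. Let $Q\in\mathcal A$, let $v\in Q$, and let $u$ be any neighbor of $v$. Since $v\in Z(T)$ and $v\notin C$, we have $u\in B$. The set $\mathcal P(u)$ contains $Q$ and, by (1), a part that is not missed. Consequently,
$$\text{for } Q\in\mathcal A, \text{ every vertex of } N(Q) \text{ belongs to some } B_U \text{ with } Q\in U. \tag{5}$$

Since $G$ has no isolated vertex, every missed part belongs to at least one member of $\mathcal U$. Call a missed part *private to $U$* if $U$ is the only member containing it, and let $a_U$ be the number of missed parts private to $U$. Each missed part is private to some member or belongs to at least two members. Thus
$$\sum_{U\in\mathcal U}\bigl(|U\cap\mathcal A|+a_U\bigr)\geqslant 2a . \tag{6}$$

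We now use the assumption that $T$ is reduced to prove that
$$|B_U|\geqslant a_U+1\qquad\text{for every }U\in\mathcal U. \tag{7}$$
If $a_U=0$, this holds because $B_U\neq\emptyset$. Otherwise, let $X$ be the union of the missed parts private to $U$. Then $X\subseteq A\subseteq Z(T)$ and $|X|\geqslant a_U\geqslant1$. By (5), $N(X)\subseteq B_U$. By (1), every vertex of $N(X)$ has a neighbor in $C\cap T\subseteq T\setminus X$. Since $X$ is not exchangeable, we must have $|N(X)|\geqslant|X|+1$, and (7) follows.

The sets $B_U$ are disjoint subsets of $B$, so (2) and (7) give
$$
\begin{aligned}
2\nu(\mathcal H_T)+|B|&\geqslant 2(k-q)+\sum_{U\in\mathcal U}\bigl(|U|-1+a_U\bigr)\\
&=2(k-q)+\sum_{U\in\mathcal U}\bigl(|U\setminus\mathcal A|-1\bigr)+\sum_{U\in\mathcal U}\bigl(|U\cap\mathcal A|+a_U\bigr).
\end{aligned}
$$
By (4) and (6), the right-hand side is at least
$$2(k-q)+(q-a-1)+2a=(k-1)+(k-q+a).$$
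By (3), this is at least $k-1+|A|$. □

## 3. Approximation results

The algorithm reduces the given cover, joins its components along a maximum forest of triples, and then connects what remains.

---

**ExchangeAndConnect** input: a connected graph $G$ with at least two vertices, and a vertex cover $S$ of $G$.

1. If a single vertex covers all edges of $G$, output this vertex and stop;
2. Compute a reduced vertex cover $T$ with $|T|\leqslant|S|$ (Lemma 1);
3. Build $\mathcal H_T$ and compute a maximum forest $F\subseteq\mathcal H_T$ (Theorem 2);
4. Output the connected vertex cover obtained from $T$ and $F$ (Lemma 4).

---

The family $\mathcal H_T$ has at most $n^3$ triples, so every step takes polynomial time. Let $apx(G)$ denote the size of the output.

**Theorem 6.** *For every connected graph $G$ with at least two vertices and every vertex cover $S$ of $G$, ExchangeAndConnect returns in polynomial time a connected vertex cover of size*
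$$apx(G)\leqslant|S|+\frac{opt(G)-1}{2}.$$

**Proof.** If the algorithm stops in step 1, then $apx(G)=opt(G)=1\leqslant|S|$. Otherwise, let $C$ be an optimal connected vertex cover, so that $|C|\geqslant2$. Define $k$, $A$ and $B$ as in Lemma 5. By Lemmas 4 and 5,
$$apx(G)\leqslant|T|+k-1-\nu(\mathcal H_T)\leqslant|T|+\frac{(k-|A|)+|B|-1}{2}.$$
The number $k-|A|$ counts the components of $T$ that meet $C$, so it is at most $|C\cap T|$. Since $|B|=|C\setminus T|$, we get $(k-|A|)+|B|\leqslant|C|=opt(G)$. Together with $|T|\leqslant|S|$, this proves the bound. □

**Corollary 7.** *Let $\mathcal G$ be a class of connected graphs.*

(i) *If a minimum vertex cover can be found in polynomial time in $\mathcal G$, then* MinCVC *is 3/2-approximable in $\mathcal G$. Moreover, the saving of the solution is at least half of the optimal saving.*

(ii) *If* MinVC *is $\rho$-approximable in $\mathcal G$, then* MinCVC *is $(\rho+1/2)$-approximable in $\mathcal G$.*

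**Proof.** If $|S|\leqslant\rho\,\tau(G)$, then $|S|\leqslant\rho\,opt(G)$, and Theorem 6 gives $apx(G)\leqslant(\rho+1/2)\,opt(G)$. This proves (ii), and with $\rho=1$ it proves the ratio in (i). When $|S|=\tau(G)$, the bound of Theorem 6 can be rewritten as
$$2\tau(G)-1-apx(G)\geqslant\tfrac12\bigl(2\tau(G)-1-opt(G)\bigr). \qquad\square$$

The algorithm for MinVC is called only once, on $G$ itself, so $\mathcal G$ needs no closure property. In particular, (i) applies to connected bipartite graphs and to connected perfect graphs.

The ratio 3/2 is asymptotically tight for this algorithm. Take $t\geqslant1$ disjoint triangles, join one vertex of each to a new vertex $r$, and attach a pendant vertex to $r$. Then $\tau(G)=opt(G)=2t+1$. The vertex $r$ and its $2t$ non-neighbors form a reduced minimum vertex cover, from which the algorithm produces a solution of size $3t+1$.

## 4. Inapproximability results

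We give one lower bound for each of the two guarantees in Corollary 7(i).

### 4.1. Bipartite graphs

A vertex cover of a hypergraph is a set of vertices that meets every hyperedge. We use the following gap theorem of Dinur, Guruswami, Khot and Regev [8]. For every $\delta\in(0,1/2)$ there is an integer $d$ such that, given a $d$-uniform hypergraph on $h$ vertices, it is NP-hard to distinguish between these two cases:

(a) some vertex cover has at most $\delta h$ vertices;

(b) every vertex cover has at least $(1-\delta)h$ vertices.

Their gap is between the fractions $1/(d-1)+\varepsilon$ and $1-\varepsilon$, for any $d\geqslant3$ and $\varepsilon>0$. As noted in [8], the vertex weights in their construction are removed by duplicating vertices.

**Theorem 8.** *Let $c>1/2$ be a constant. Unless* P = NP*, no polynomial-time algorithm finds, in every connected bipartite graph $G$, a connected vertex cover $C$ such that*
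$$2\tau(G)-1-|C|\geqslant c\,\bigl(2\tau(G)-1-opt(G)\bigr).$$

**Proof.** Suppose that such an algorithm exists. The optimal saving is nonnegative, so by decreasing $c$ we may assume that $c$ is rational and $1/2<c<1$. The guarantee then reads
$$|C|\leqslant(1-c)\bigl(2\tau(G)-1\bigr)+c\cdot opt(G). \tag{8}$$
Put $\delta=(2c-1)/4$. Let $(W,\mathcal E)$ be an instance of the gap problem, with $|W|=h$ and $|\mathcal E|=m$. We may assume that $h>1/(2\delta)$.

Build a graph $G$ from $W$ and a new vertex $r$ adjacent to all of $W$. For each $e\in\mathcal E$, add a gadget with three vertices $u_e$, $u'_e$, $\ell_e$, and join both $u_e$ and $u'_e$ to $\ell_e$ and to all vertices of $e$. The graph $G$ is connected and bipartite, with sides
$$L=W\cup\{\ell_e:e\in\mathcal E\},\qquad R=\{r\}\cup\{u_e,u'_e:e\in\mathcal E\}.$$
In particular, $\tau(G)\leqslant|L|=m+h$.

In case (a), let $Y$ be a vertex cover of the hypergraph with $|Y|\leqslant\delta h$. Then $R\cup Y$ is a connected vertex cover of $G$, so $opt(G)\leqslant2m+\delta h+1$. Since $2(1-c)=1-4\delta$, inequality (8) shows that the output satisfies
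$$|C|\leqslant2m+(1-3\delta)h+1<2m+(1-\delta)h .$$

In case (b), let $C$ be any connected vertex cover of $G$. It meets $W\cup\{r\}$, so it is not contained in a gadget. If $\ell_e\notin C$, then $u_e,u'_e\in C$. If $\ell_e\in C$, then $u_e$ or $u'_e$ belongs to $C$ by connectivity. Thus $C$ has at least two vertices in each gadget. All edges leaving the gadget of $e$ end in $e$, so connectivity also gives $C\cap e\neq\emptyset$. Hence $C\cap W$ is a vertex cover of the hypergraph, and
$$|C|\geqslant2m+(1-\delta)h .$$

The size of the output therefore distinguishes (a) from (b). □

### 4.2. A hard class where MinVC is polynomial

Let $H$ be a graph with at least one edge, and let $M$ be a maximal matching of $H$. We build a connected graph $G(H,M)$ from $H$ in two steps.

- For each edge $e=\{x,y\}\in M$, add three new vertices $u_e$, $\ell_e$, $u'_e$ and the path $x,u_e,\ell_e,u'_e,y$. Together with $e$, this path forms a 5-cycle.
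- Add a vertex $r$ adjacent to all vertices of $H$ and to all vertices $u_e$, $u'_e$. Attach a pendant vertex $r'$ to $r$.

Let $\mathcal G_0$ be the class of graphs isomorphic to some $G(H,M)$.

**Theorem 9.** *A minimum vertex cover can be found in polynomial time in $\mathcal G_0$. If* MinCVC *is $\rho$-approximable in $\mathcal G_0$ for a constant $\rho\geqslant1$, then* MinVC *is $(3\rho-2+\varepsilon)$-approximable in all graphs, for every fixed $\varepsilon>0$.*

**Proof.** Let $G=G(H,M)$. The $|M|$ cycles of the construction and the edge $\{r,r'\}$ are pairwise vertex-disjoint, so $\tau(G)\geqslant3|M|+1$. Let $S$ consist of $r$, the vertices $\ell_e$ and the endpoints of the edges of $M$. Since $M$ is maximal, $S$ is a vertex cover. It has $3|M|+1$ vertices, so it is minimum.

A minimum vertex cover can be found from $G$ alone. For a vertex $v$, let $D_v$ be the set of vertices that are distinct from $v$ and not adjacent to $v$. We have $D_r=\{\ell_e:e\in M\}$ and $N(N(D_r))=S$. It therefore suffices to compute $N(N(D_v))$ for every $v$, and to keep the smallest of these sets that is a vertex cover.

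We turn to the second statement. A minimum vertex cover of $H$, together with $r$ and all vertices $u_e$, $u'_e$, is a connected vertex cover of $G$. Hence
$$opt(G)\leqslant\tau(H)+2|M|+1 . \tag{9}$$

Conversely, let $C$ be a connected vertex cover of $G$, and note that $|C|\geqslant\tau(G)\geqslant4$. The set $C$ contains $r$, since otherwise $r'$ would be an isolated vertex of $G[C]$. For each $e\in M$, it contains at least two of $u_e,\ell_e,u'_e$: either $\ell_e$ and one of its neighbors, or both of these neighbors. Thus $C\cap V(H)$ is a vertex cover of $H$ with at most $|C|-2|M|-1$ vertices.

If $|C|\leqslant\rho\,opt(G)$, then (9) and $|M|\leqslant\tau(H)$ give
$$|C\cap V(H)|\leqslant\rho\,\tau(H)+(\rho-1)(2|M|+1)\leqslant(3\rho-2)\,\tau(H)+\rho-1 .$$
When $\tau(H)\geqslant(\rho-1)/\varepsilon$, this is at most $(3\rho-2+\varepsilon)\,\tau(H)$. When $\tau(H)$ is smaller than this constant, exhaustive search finds a minimum vertex cover of $H$ in polynomial time. □

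It is NP-hard to approximate MinVC within any constant below $\sqrt2$ [12]. Khot and Regev [13] proved the same for every constant below 2 under the unique games conjecture, and the preprint [17] proves it without that assumption. Theorem 9 now gives the following.

**Corollary 10.** *Unless* P = NP*,* MinCVC *has no constant approximation ratio below $(2+\sqrt2)/3$ in $\mathcal G_0$. Using the theorem of [17], or assuming the unique games conjecture, the same holds for every constant ratio below $4/3$.*

## 5. Conclusion and open questions

We have lowered the approximation ratio of MinCVC from 5/3 to 3/2 in all classes where MinVC is polynomial. Measured by the saving below $2\tau(G)-1$, the guarantee of our algorithm is optimal unless P = NP.

For the usual ratio, a gap remains. Under the hypotheses of Corollary 10, the best ratio valid in all these classes lies between 4/3 and 3/2, and we do not know its value. Theorem 8 shows that a better ratio cannot come from improving the constant $c$ in inequality (8) alone.

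The graphs of $\mathcal G_0$ contain induced 5-cycles, so Corollary 10 says nothing about bipartite or perfect graphs. Can a ratio below 4/3 be achieved in these two classes?
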